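# Joint Sensing and Communication with Correlated States: When the Single-Letter Tradeoff Remains Exact

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transmitter communicates over a finite-alphabet state-dependent channel with a receiver that knows the states, and estimates these states from generalized feedback. For i.i.d. states, Ahmadipour, Kobayashi, Wigger, and Caire gave a single-letter formula for the capacity-distortion-cost tradeoff. We extend their theorem to stationary state processes that have memory and are not affected by the inputs. The formula stays exact, even when codes adapt to the feedback, if the symbolwise estimator remains optimal and a measure of memory lies below an explicit threshold. I.i.d. states always meet these conditions. For almost every channel, so does every sufficiently weakly dependent process, Markov or not, on the whole domain of the formula. We also give necessary conditions. Under nondegeneracy assumptions, they identify exactly the channels and operating points at which the formula survives weak memory. For a binary channel with Gilbert–Elliott states, we find the critical correlation under noiseless feedback, and in one noisy-feedback example over most of the distortion range.

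## I. Introduction

In joint sensing and communication, one waveform carries data to a receiver while its echo informs the transmitter about the environment. The environment rarely changes independently from one symbol to the next. An echo therefore says something about later states too, and the transmitter could use it to choose its next inputs.

Building on [2], Ahmadipour, Kobayashi, Wigger, and Caire [1, Theorem 1] solved the problem for i.i.d. states. The optimal rate is the maximum of $I(X;Y|S)$ under a distortion and a cost constraint, and the encoder may ignore the feedback. They left channels with memory as an open direction. Strong converses [3] and finite-blocklength bounds [4] have since been studied for i.i.d. states. For channels with memory, the literature offers information-spectrum and multi-letter expressions [5], [6], an open-loop analysis of Markov states [7], outer bounds for tracking [8], and results for beam-pointing channels [9]. These works do not determine when the single-letter formula continues to hold.

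One might expect any memory to break the formula, since delayed noiseless state feedback can increase the capacity of a Markov channel [10]. We show that for almost every channel, weak memory has no effect at all. Adapting to a noisy echo makes the inputs unpredictable even to a receiver that knows the message, and this costs rate. Below a threshold, the cost is at least the benefit for every code, however far back its encoder looks.

The closest earlier idea is due to Xu, Chen, Weissman, and Zhang [11]. For binary-input channels with i.i.d. states known to the decoder, they showed that sufficiently noisy causal state information is useless to the encoder. Pillai and Prabhakaran [12] found a feedback-noise threshold for Gaussian broadcast channels. Zhang, Chen, and Wang [13] proved that feedback does not increase the capacity of approximately memoryless surjective POST channels, whose state is the previous output. The rate loss caused by feedback noise appears in the work of Li and Elia [14]. None of these papers involves sensing. The new tool here is an inequality (Lemma 3) that bounds the total benefit of adaptation by the total unpredictability of the inputs, uniformly in the blocklength.

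### A. Contributions

All results assume finite alphabets, input-independent states, and state knowledge at the receiver.

1. Theorem 1 proves the formula of [1] for states with memory, under an estimator condition and an explicit inequality. It contains [1, Theorem 1].
2. Corollary 1 verifies these conditions for almost every channel and all sufficiently weak memory. Corollary 2 allows arbitrarily slow fading, away from minimum distortion, when the echo depends weakly on the fading.
3. Theorem 2 gives necessary conditions. At nondegenerate operating points, Corollary 3 gives a single-letter criterion that is necessary and sufficient for the formula to survive weak memory.
4. Corollaries 4 and 5 give exact thresholds for the binary example of [1] and for a noisy version of it.

### B. Organization

Section II contains the model, the results, and the examples, and Section III concludes. The longer proofs are in the appendices.

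### C. Notation

We write $s_j^k=(s_j,\dots,s_k)$ and $s^k=s_1^k$. Logarithms are to base 2, $H_{\rm b}$ is the binary entropy, and $D(\cdot\|\cdot)$ is relative entropy. The total variation distance $\|\cdot\|$ is half the $\ell_1$ distance. For a function $f$ of the state, $\operatorname{osc}f=\max f-\min f$.

## II. A Single Receiver with Correlated States

### A. System Model

The alphabets $\mathcal X,\mathcal Y,\mathcal Z,\mathcal S,\hat{\mathcal S}$ are finite, with $|\mathcal X|\ge2$. The channel law is $W(y,z|x,s)$, where $Y$ is the receiver's output and $Z$ is the feedback. Its marginals are also written $W$, and $W_{x,s}$ is the law of $Y$ given $(x,s)$.

A *state process* is a stationary process $\{S_i\}$ in which every finite word has positive probability and, for every $\ell$, the sequence of consecutive $\ell$-blocks is ergodic. Its marginal is $P_S$, and $P(s_j^k)=\Pr[S_j^k=s_j^k]$. Examples are i.i.d. sequences (after deleting null states) and stationary Markov chains with positive transition probabilities.

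As in [1], a code has:

1. a uniform message $M$ taking at least $2^{n\mathsf R}$ values;
2. inputs $X_i=\phi_i(M,Z^{i-1})$;
3. a decoder acting on $(Y^n,S^n)$;
4. an estimator that computes $\hat S^n$ from $(X^n,Z^n)$.

The joint law is
$$\Pr[m,s^n,y^n,z^n]=\Pr[M=m]\,P(s^n)\prod_{i=1}^nW\big(y_i,z_i\,|\,\phi_i(m,z^{i-1}),s_i\big).\tag{1}$$
Fix a distortion function $d:\mathcal S\times\hat{\mathcal S}\to[0,\infty)$ and a cost function $b:\mathcal X\to[0,\infty)$. Let $\Delta^{(n)}=\frac1n\sum_i\mathbb E\,d(S_i,\hat S_i)$.

**Definition 1.** The tradeoff $\mathsf C(\mathsf D,\mathsf B)$ is the supremum of the rates of code sequences with vanishing error probability, $\limsup\Delta^{(n)}\le\mathsf D$, and $\limsup\frac1n\sum_i\mathbb E\,b(X_i)\le\mathsf B$.

Fix a symbolwise estimator
$$\hat s^*(x,z)\in\arg\min_{\hat s}\sum_sP_S(s)W(z|x,s)\,d(s,\hat s),\tag{2}$$
and put
$$c(x,s)=\sum_zW(z|x,s)\,d(s,\hat s^*(x,z)),\qquad c(x)=\sum_sP_S(s)c(x,s).$$
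The channel is *tie-free* if the minimizer in (2) is unique whenever $W(z|x,\cdot)\not\equiv0$.

The following condition says that the other echoes never overturn the decision (2).

**Condition (E).** For all $i\le n$ and all $(x^n,z^n)$, the symbol $\hat s^*(x_i,z_i)$ minimizes over $\hat s$ the sum
$$\sum_{s^n}P(s^n)\prod_{j=1}^nW(z_j|x_j,s_j)\,d(s_i,\hat s).\tag{3}$$

Call the laws $\Pr[S_i=\cdot\,|\,S_j=s_j,\ j\le n,\ j\ne i]$ the *two-sided conditionals*. Let $\gamma$ be the supremum of their total variation distances from $P_S$.

**Lemma 1.**

i) Under (E), every code satisfies $\Delta^{(n)}\ge\frac1n\sum_i\mathbb E\,c(X_i,S_i)$.

ii) Condition (E) holds if $\hat s^*$ still satisfies (2) whenever $P_S$ is replaced by a two-sided conditional. In particular, it holds for i.i.d. states, and for a tie-free channel when $\gamma$ is small enough.

*Proof:* See Appendix A.

### B. Capacity-Distortion-Cost Tradeoff

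Let $\mathcal I(P_X)=I(X;Y|S)$ under $P_XP_SW$. The formula of [1] is
$$\mathsf C_{\inf}(\mathsf D,\mathsf B)=\max\big\{\mathcal I(P_X):\ \mathbb E\,c(X)\le\mathsf D,\ \mathbb E\,b(X)\le\mathsf B\big\}.\tag{4}$$
We call $(\mathsf D,\mathsf B)$ *feasible* if some $P_X$ meets both constraints, and write $\mathsf D_{\min}(\mathsf B)$ for the least feasible $\mathsf D$.

For $\mu,\lambda\ge0$, let
$$L(\mu,\lambda)=\max_{P_X}\big\{\mathcal I(P_X)-\mu\,\mathbb E\,c(X)-\lambda\,\mathbb E\,b(X)\big\}.$$
By the minimax theorem, every feasible point satisfies
$$\mathsf C_{\inf}(\mathsf D,\mathsf B)=\inf_{\mu,\lambda\ge0}\{L(\mu,\lambda)+\mu\mathsf D+\lambda\mathsf B\}.\tag{5}$$
A pair attaining this infimum is a *multiplier* of $(\mathsf D,\mathsf B)$.

Let $P^*$ attain $L=L(\mu,\lambda)$, and let $Q_s=\sum_xP^*(x)W_{x,s}$. By strict concavity of entropy, $Q_s$ does not depend on the choice of $P^*$. Define
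$$g(x,s)=D(W_{x,s}\|Q_s)-\mu c(x,s)-\lambda b(x),\qquad\bar g(x)=\sum_sP_S(s)g(x,s).$$
The Kuhn–Tucker conditions [15, Sections 4.4–4.5] read
$$\bar g(x)\le L\ \text{ for all }x,\quad\text{with equality if }P^*(x)>0.\tag{6}$$
In particular, $g$ is finite.

**Definition 2.** We use four constants.

*a) Memory.* Let
$$\psi=\sup_{1\le j<n}\max_{s^n}\frac{P(s^j)P(s_{j+1}^n)}{P(s^n)},\qquad\beta_k=\sup_{j\ge1}\max_{s^j}\big\|P_{S_{j+k}|S^j=s^j}-P_S\big\|.$$
These are variants of classical mixing coefficients [16]. Put
$$\chi=\psi^3\sum_{k\ge1}(2k-1)\beta_k.$$

*b) Value of adaptation.* Put
$$\omega=\omega(\mu,\lambda)=\min_{g_0:\mathcal S\to\mathbb R}\ \max_x\ \operatorname{osc}\big(g(x,\cdot)-g_0\big).$$

*c) Echo quality.* For $\mathcal F\subseteq\mathcal Z$ and $\mathcal G\subseteq\mathcal Y\times\mathcal S$, let $e(x,\mathcal F,\mathcal G)$ be the probability that $\mathbf 1\{Z\in\mathcal F\}\ne\mathbf 1\{(Y,S)\in\mathcal G\}$ under the law $P_S(s)W(y,z|x,s)$. With $0/0=0$, put
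$$\theta(x)=\max_{\mathcal F,\mathcal G}\frac{\operatorname{osc}W(\mathcal F|x,\cdot)}{e(x,\mathcal F,\mathcal G)}\in[0,\infty],\qquad\theta=\max_x\theta(x).$$

*d) Input separation.* With $U_{\mathcal A}$ the uniform law on $\mathcal A\subseteq\mathcal X$, put
$$\kappa=\min_{|\mathcal A|\ge2}\frac{\mathcal I(U_{\mathcal A})}{1-1/|\mathcal A|}.$$

We have $\kappa>0$ exactly when no two inputs give the same output law in every state. We have $\theta(x)<\infty$ exactly when, given $X=x$, the Gács–Körner common part [17] of $Z$ and $(Y,S)$ is independent of $S$.

The memory $\chi$ vanishes exactly for i.i.d. states. A Markov chain with $P(s'|s)\ge(1-\rho)P_S(s')$, where $\rho<1$, has $\psi\le1/(1-\rho)$ and $\beta_k\le\rho^k$. For such a chain,
$$\chi\le\frac{\rho(1+\rho)}{(1-\rho)^5}.\tag{7}$$

**Theorem 1.** For every state process, $\mathsf C\ge\mathsf C_{\inf}$ at all feasible points. Suppose that (E) holds and that $\mu,\lambda\ge0$ satisfy
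$$\omega(\mu,\lambda)\,\theta\,\chi\le\kappa,\tag{8}$$
where the product is zero if any factor is zero. Then $\mathsf C(\mathsf D,\mathsf B)\le L(\mu,\lambda)+\mu\mathsf D+\lambda\mathsf B$. Hence, under (E),
$$\mathsf C(\mathsf D,\mathsf B)=\mathsf C_{\inf}(\mathsf D,\mathsf B)\tag{9}$$
at every feasible point with a multiplier that satisfies (8).

*Proof:* See Appendix B.

For i.i.d. states, (E) holds and every pair $(\mu,\lambda)$ satisfies (8). By (5), we recover [1, Theorem 1] in full.

Call a channel *generic* if it is tie-free, $\kappa>0$, and all $W(y,z|x,s)$ are positive. Fix $P_S$ and $d$, remove duplicate reconstruction symbols, and let $|\mathcal Y|,|\mathcal Z|\ge2$. The nongeneric channels then lie in finitely many proper affine subsets of the set of channels, so almost every channel is generic.

**Corollary 1 (Weak memory).** Fix $P_S,d,b$, and a generic channel. There is $\delta>0$ such that every state process with marginal $P_S$ and $\chi,\gamma\le\delta$ satisfies (9) at all feasible points.

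The memory need not be weak if the echo reveals little about its source.

**Corollary 2 (Slow fading).** Let $S_i=(V_i,T_i)$, where $\{T_i\}$ is i.i.d. and $\{V_i\}$ is an independent state process with finite $\chi$, such as any Markov chain with positive transition probabilities. Let $d$ depend on the state only through $T$. Let $W_0$ be a generic channel whose feedback law $W_0(z|x,v,t)$ does not depend on $v$. For every $\eta>0$, all channels sufficiently close to $W_0$ satisfy (9) whenever $\mathsf D\ge\mathsf D_{\min}(\mathsf B)+\eta$.

*Proof of Corollaries 1 and 2:* See Appendix C.

**Remark 1.** The codes that achieve (9) use the estimator (2). Theorem 1 and both corollaries therefore also hold when $\hat S_i$ must be computed from $(X^i,Z^i)$, as in [6], [7].

### C. Necessary Conditions

Call $(\mathsf D,\mathsf B)$ *regular* if $\mathsf B>\min b$, $\mathsf D>\mathsf D_{\min}(\mathsf B)$, and $\mathsf C_{\inf}(\cdot,\mathsf B)$ is differentiable at $\mathsf D$. By Slater's condition, such a point has a multiplier $(\mu,\lambda)$, and $\mu$ equals this derivative. Fix a multiplier and a maximizer $P^*$ of (4), with support $\mathcal X^*$. Then $P^*$ attains $L(\mu,\lambda)$. Let
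$$\Lambda=\max_{x,x',s}D(W_{x,s}\|W_{x',s})\in[0,\infty].$$

**Theorem 2.** At a regular point, $\mathsf C(\mathsf D,\mathsf B)>\mathsf C_{\inf}(\mathsf D,\mathsf B)$ in each of the following cases.

a) Condition (E) fails, $\mu>0$, and $\mathcal X^*=\mathcal X$.

b) There are $x_0,x_1,x_2\in\mathcal X^*$ and sets $\mathcal F,\mathcal G$ such that
$$\operatorname{Cov}\big(a(S_1),\Gamma(S_2)\big)>\min\{H_{\rm b}(e),\Lambda e\},\tag{10}$$
where $a(s)=W(\mathcal F|x_0,s)$, $\Gamma(s)=g(x_1,s)-g(x_2,s)$, and $e=e(x_0,\mathcal F,\mathcal G)$. The right side is zero if $e=0$.

*Proof:* See Appendix D.

**Corollary 3 (Exact criterion).** Consider a tie-free channel with $\kappa>0$, and a regular point at which (6) is strict outside $\mathcal X^*$. The following are equivalent.

i) For some $\delta>0$, equality (9) holds for all state processes with marginal $P_S$ and $\chi,\gamma\le\delta$.

ii) Statement i) holds when restricted to Markov chains.

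iii) Either $\theta(x)<\infty$ for all $x\in\mathcal X^*$, or $g(x,\cdot)$ is the same function for all $x\in\mathcal X^*$.

**Remark 2.** The product in (8) also governs failure. At a regular point with $\mathcal X^*=\mathcal X$ and $\theta<\infty$, let $0<\rho\le1/2$ satisfy $\omega\theta\rho>4\Lambda/p_{\min}^2$, where $p_{\min}=\min_sP_S(s)$. Then (9) fails for some Markov chain with marginal $P_S$ and $\chi\le48\rho$.

*Proof of Corollary 3 and Remark 2:* See Appendix E.

### D. Examples

Take binary alphabets, Hamming distortion, and no cost constraint ($b\equiv0$, $\mathsf B>0$). Let
$$Y=SX,\qquad Z=Y\oplus N,$$
where $N$ is independent Bernoulli-$p$ noise, $P_S(1)=q$, and $0\le p<q<1/2$. The case $p=0$ with i.i.d. states is Example 1 of [1].

Here $\hat s^*(0,z)=0$ and $\hat s^*(1,z)=z$, so $c(0,s)=s$ and $c(1,s)=p$. Every $\mathsf D$ with $p<\mathsf D<(p+q)/2$ is regular, and
$$\mathsf C_{\inf}(\mathsf D)=qH_{\rm b}(\alpha),\qquad\alpha=P^*(0)=\frac{\mathsf D-p}{q-p},\qquad\mu=\frac q{q-p}\log\frac{1-\alpha}\alpha>0.$$
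The function $\Gamma=g(1,\cdot)-g(0,\cdot)$ satisfies $\Gamma(0)=-\mu p$ and has mean zero by (6). Hence
$$\Gamma(s)=\frac{\mu p}q(s-q),\qquad\omega=\tfrac12\operatorname{osc}\Gamma=\frac{\mu p}{2q},\qquad\kappa=2q.\tag{11}$$

The Gilbert–Elliott chain with correlation $\rho\in[0,1)$ has $P(s'|s)=(1-\rho)P_S(s')+\rho\mathbf 1\{s'=s\}$. Put $r=\sqrt{q/(1-q)}$.

#### 1) Example 1: Binary Channel with Noiseless Feedback

**Corollary 4.** Let $p=0$ and $0<\mathsf D<q/2$. For any state process, $\mathsf C(\mathsf D)=qH_{\rm b}(\mathsf D/q)$ if and only if every two-sided conditional gives state 1 probability at most $1/2$. For the Gilbert–Elliott chain, this means $\rho\le r(1-r)/(1+r)$.

*Proof:* Since $\omega=0$, Theorems 1 and 2a) show that (9) is equivalent to (E). The stated condition implies (E) by Lemma 1. Conversely, (E) implies it on taking $x_i=0$ and $x_j=1$ for $j\ne i$ in (3).

For the chain, the largest conditional odds of state 1 occur when both neighbors equal 1. They are $(q+\rho(1-q))^2/\big(q(1-q)(1-\rho)^2\big)$, which is at most 1 exactly when $r^2+\rho\le r(1-\rho)$. ∎

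#### 2) Example 2: Binary Channel with Noisy Feedback

Let $q=0.4$ and $p=0.1$, with Gilbert–Elliott states. The curve $\mathsf C_{\inf}$ increases on $[0.1,0.25]$. Define $\rho^*=0.1030\ldots$ by
$$\frac{\rho^*}{1-\rho^*}=\frac{(1-r)(3.6/r+0.6)}8.$$

**Corollary 5.** For $0.11\le\mathsf D<0.25$, equality (9) holds if and only if $\rho\le\rho^*$. For every $\rho>0$, it fails at all $\mathsf D>0.1$ sufficiently close to $0.1$.

*Proof:* We first show that (E) is equivalent to $\rho\le\rho^*$. The posterior odds of $S_i=1$ equal $r^2K_iu_{\rm L}u_{\rm R}$. Here $K_j\in\{1,9,1/9\}$ is the likelihood ratio of echo $j$ for $S_j$, and $u_{\rm L},u_{\rm R}$ are the likelihood ratios for $S_i$ of the earlier and the later echoes. The chain is reversible, so both are computed from $u=1$ by steps $u\mapsto\Phi(K_ju)$, where
$$\Phi(u)=\frac{qu+1-q+\sigma u}{qu+1-q+\sigma},\qquad\sigma=\frac\rho{1-\rho}.$$
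The map $\Phi$ is nondecreasing, bounded, concave, and positive at zero. The supremum of each of $u_{\rm L},u_{\rm R}$ is therefore the unique positive fixed point $u^+$ of $u\mapsto\Phi(9u)$.

For $x_i=0$, Condition (E) says $u^+\le1/r$. This is equivalent to $\Phi(9/r)\le1/r$, which rearranges to $\rho\le\rho^*$. The case $(x_i,z_i)=(1,0)$ then follows as well. For $(x_i,z_i)=(1,1)$ and $\rho\le\rho^*$, the odds are at least $9r^2\Phi(0)^2>4$. This proves the equivalence, and Theorem 2a) gives the "only if" part.

Next, $\theta=(1-2p)/p$, $\psi=1/(1-\rho)$, and $\beta_k=(1-q)\rho^k$. With (11), condition (8) becomes
$$\frac{\rho(1+\rho)}{(1-\rho)^5}\,\log\frac{1-\alpha}\alpha\le1.$$
The first factor is below $1/5$ for $\rho\le\rho^*$. The second is at most $\log29<5$ for $\mathsf D\ge0.11$. Theorem 1 gives the "if" part.

Finally, apply Theorem 2b) with $x_0=x_1=1$, $x_2=0$, $\mathcal F=\{1\}$, and $\mathcal G=\{(y,s):s=1\}$. Then $e=p$, and the covariance equals $\rho\mu p(1-2p)(1-q)$. It exceeds $H_{\rm b}(p)$ as $\mathsf D\downarrow p$, because $\mu\to\infty$. ∎

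## III. Conclusion

The single-letter tradeoff of [1] does not require independent states. For generic finite channels with state knowledge at the receiver, it holds for all sufficiently weakly dependent state processes. Under the assumptions of Corollary 3, weak memory can break it exactly when the echo carries state information that the receiver can reproduce and the state changes the relative merit of the inputs in use.

We have not determined $\mathsf C$ where (9) fails. That problem, and the case of imperfect state information at the receiver, are left open.

## Appendix A: Proof of Lemma 1

By (1), given $(M,Z^n)=(m,z^n)$, the law of $S^n$ is proportional to $P(s^n)\prod_jW(z_j|x_j,s_j)$, where $x^n$ is determined by $(m,z^n)$. Under (E), the estimate $\hat s^*(X_i,Z_i)$ thus minimizes the conditional expected distortion. Its expected distortion is $\mathbb E\,c(X_i,S_i)$, which proves i).

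For ii), sum (3) first over $s_i$. This expresses (3) as a nonnegative combination of sums of the form (2), with two-sided conditionals in place of $P_S$. A common minimizer of these sums minimizes the combination. For a tie-free channel, the finitely many strict inequalities in (2) persist under small changes of $P_S$. ∎

## Appendix B: Proof of Theorem 1

### 1) Converse

Fix $(\mu,\lambda)$. Let $U$ be a finite random variable independent of the states, and let $X_i=\phi_i(U,Z^{i-1})$. Define
$$J=I(U;Y^n|S^n)-\sum_{i=1}^n\mathbb E\big[\mu c(X_i,S_i)+\lambda b(X_i)\big].$$
Write $\Omega=\mathbb E\,D\big(P_{Y^n|S^n}\|\prod_iQ_{S_i}\big)\ge0$. Then
$$H(Y^n|S^n)=\sum_i\mathbb E[-\log Q_{S_i}(Y_i)]-\Omega,$$
and (1) gives
$$H(Y_i|U,Y^{i-1},S^n)=H(Y_i|X_i,S_i)+I(X_i;Y_i|U,Y^{i-1},S^n).$$
Subtracting yields the identity
$$J=\sum_i\mathbb E\,g(X_i,S_i)-\sum_iI(X_i;Y_i|U,Y^{i-1},S^n)-\Omega.\tag{12}$$

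Now take $U=M$. Let $\hat X_i=\hat x_i(M,Y^{i-1},S^{i-1})$ be a most likely value of $X_i$ given these arguments, with $\hat x_i$ defined arbitrarily on null events. Put $\epsilon_i=\Pr[X_i\ne\hat X_i]$. The next two lemmas bound the cost and the benefit of adaptation in terms of these prediction errors.

**Lemma 2.** $I(X_i;Y_i|M,Y^{i-1},S^n)\ge\kappa\epsilon_i/\psi$.

*Proof:* Let $\nu$ be a law on $\mathcal X$ with a most likely letter $\hat x$. Its level sets express $\nu$ as a mixture of uniform laws $U_{\mathcal A}$ with $\hat x\in\mathcal A$. Each satisfies $\mathcal I(U_{\mathcal A})\ge\kappa(1-U_{\mathcal A}(\hat x))$. By concavity, $\mathcal I(\nu)\ge\kappa(1-\nu(\hat x))$.

Let $\nu_i$ be the law of $X_i$ given $(M,Y^{i-1},S^{i-1})$. By (1), $S_i^n$ is independent of $(M,X_i,Y^{i-1})$ given $S^{i-1}$. Writing $I_s(\nu)$ for the mutual information of input law $\nu$ in state $s$, the quantity to be bounded is
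$$\mathbb E\sum_sP(s|S^{i-1})\,I_s(\nu_i)\ \ge\ \psi^{-1}\,\mathbb E\,\mathcal I(\nu_i)\ \ge\ \kappa\epsilon_i/\psi.\qquad∎$$

**Lemma 3.** Suppose that each $f(x,\cdot)$ has mean zero under $P_S$ and oscillation at most $\omega$. Let $\mathcal A\subseteq\mathcal X$ be nonempty, and suppose that $\chi$ and $\theta_{\mathcal A}=\max_{x\in\mathcal A}\theta(x)$ are finite. Then every code satisfies
$$\sum_{i=1}^n\mathbb E f(X_i,S_i)\le\omega\chi\Big(\frac{\theta_{\mathcal A}}\psi\sum_{i=1}^n\epsilon_i+\sum_{i=1}^n\Pr[X_i\notin\mathcal A]\Big).$$

*Proof:* Both sides are averages over the message, so we condition on $M=m$ throughout. The term $i=1$ on the left is zero. Fix $i\ge2$. Write $\mathbf s=s^{i-1}$ and $\pi(x|\mathbf s)=\Pr[X_i=x|S^{i-1}=\mathbf s]$.

*Step 1: Cutting the state sequence.* For $0\le j<i$, let
$$f_j(x,s^j)=\mathbb E[f(x,S_i)|S^j=s^j].$$
Then $f_0=0$ and $|f_j|\le\omega\beta_{i-j}$. With the empty word having probability one, define
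$$A_j=\sum_{\mathbf s,x}P(s^j)P(s_{j+1}^{i-1})\,f_j(x,s^j)\,\pi(x|\mathbf s).$$
We have $A_0=0$. Also $A_{i-1}=\mathbb Ef(X_i,S_i)$, since $X_i$ and $S_i$ are independent given $S^{i-1}$.

Fix $1\le j<i$ and put $k=i-j$. Then
$$A_j-A_{j-1}=\sum_{s^{j-1},\,s_{j+1}^{i-1}}P(s^{j-1})P(s_{j+1}^{i-1})\sum_{x,s_j}\tau(x,s_j)\,\pi(x|\mathbf s),\tag{13}$$
where, suppressing the other states from the notation,
$$\tau(x,s_j)=P(s_j|s^{j-1})f_j(x,s^j)-P(s_j|s_{j+1}^{i-1})f_{j-1}(x,s^{j-1}).$$
The tower property and the bound on $f_j$ give
$$\sum_s\tau(x,s)=0,\qquad\sum_s\max_x|\tau(x,s)|\le\omega(\beta_k+\beta_{k+1}).\tag{14}$$

*Step 2: Isolating one echo.* Fix $s^{j-1}$, $s_{j+1}^{i-1}$, and a history $\mathbf h=(y^{j-1},z^{j-1})$. The history determines $x_j$. Its probability given the states is $P(\mathbf h|s^{j-1})$, which does not involve $s_j^{i-1}$.

Let $\pi_z$ be the law of $X_i$ when the encoder continues from the echoes $(z^{j-1},z)$ through the states $s_{j+1}^{i-1}$. It depends on neither $s_j$ nor $y_j$. Put
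$$F_x(s)=\sum_zW(z|x_j,s)\pi_z(x),\qquad\Xi=\sum_{x,s}\tau(x,s)F_x(s).$$
Equation (13) becomes
$$A_j-A_{j-1}=\sum_{s^{j-1},\,s_{j+1}^{i-1},\,\mathbf h}P(s^{j-1})P(s_{j+1}^{i-1})P(\mathbf h|s^{j-1})\,\Xi.\tag{15}$$
Since $\sum_xF_x(s)=1$, (14) gives
$$\Xi\le\omega(\beta_k+\beta_{k+1}).\tag{16}$$
Since $\tau(x,\cdot)$ has total mass zero, it also gives
$$\Xi\le\tfrac12\,\omega(\beta_k+\beta_{k+1})\sum_x\operatorname{osc}F_x.\tag{17}$$

*Step 3: Comparing with the predicted inputs.* Continue the true system from $\mathbf h$ and $(S_j,Y_j,Z_j)=(s,y,z)$ through the states $s_{j+1}^{i-1}$. Let $\varepsilon(s,y,z)$ be the probability that $X_l\ne\hat X_l$ for some $j<l\le i$.

Consider also an auxiliary system with the same past and the same states. At each time $l>j$, its input is $\hat x_l(m,Y^{l-1},s^{l-1})$, computed from its own outputs. Let $\hat\pi_{y,s}$ be the law of its input at time $i$. This law does not depend on $z$.

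Couple the two systems so that their outputs agree as long as their inputs agree. If the true system has no prediction error at times $j+1,\dots,i$, then by induction the inputs agree at all these times. Hence
$$\sum_x|\pi_z(x)-\hat\pi_{y,s}(x)|\le2\varepsilon(s,y,z).\tag{18}$$

Suppose $x_j\in\mathcal A$. Apply the definition of $\theta(x_j)$ to the sets $\mathcal F=\{z:\pi_z(x)>u\}$ and $\mathcal G=\{(y,s):\hat\pi_{y,s}(x)>u\}$, and integrate over $u\in[0,1]$. This gives
$$\operatorname{osc}F_x\le\theta_{\mathcal A}\sum_{s,y,z}P_S(s)W(y,z|x_j,s)\,|\pi_z(x)-\hat\pi_{y,s}(x)|.$$
With (17) and (18), we obtain
$$\Xi\le\omega(\beta_k+\beta_{k+1})\,\theta_{\mathcal A}\sum_{s,y,z}P_S(s)W(y,z|x_j,s)\,\varepsilon(s,y,z).\tag{19}$$

*Step 4: Summation.* In (15), use (19) when $x_j\in\mathcal A$ and (16) otherwise. Stationarity and two applications of the definition of $\psi$ give
$$P(s^{j-1})P_S(s_j)P(s_{j+1}^{i-1})\le\psi^2P(\mathbf s).$$
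Under the true law, the mean of $\varepsilon(S_j,Y_j,Z_j)$ is the probability of a prediction error at some time in $\{j+1,\dots,i\}$. By the union bound,
$$A_j-A_{j-1}\le\omega(\beta_k+\beta_{k+1})\Big(\theta_{\mathcal A}\psi^2\sum_{l=j+1}^i\epsilon_l+\Pr[X_j\notin\mathcal A]\Big).$$
Sum over $1\le j<i\le n$. For each lag $k$, a given $\epsilon_l$ occurs at most $k$ times and a given $\Pr[X_j\notin\mathcal A]$ at most once. The lemma follows because $\sum_kk(\beta_k+\beta_{k+1})=\chi/\psi^3$ and $\psi\ge1$. ∎

We can now finish the converse. For any $g_0$ of mean zero, put $f(x,s)=g(x,s)-\bar g(x)-g_0(s)$. By (12) and Lemma 2,
$$J\le\sum_i\mathbb E\,\bar g(X_i)+\sum_i\mathbb Ef(X_i,S_i)-\frac\kappa\psi\sum_i\epsilon_i.\tag{20}$$
Choose $g_0$ to attain $\omega$; adding a constant gives it mean zero.

If $\omega=0$, then $f=0$. If $\chi=0$ or $\theta=0$, then $X_i$ is independent of $S_i$. In these cases the middle sum in (20) vanishes. Otherwise, (8) makes $\theta$ and $\chi$ finite, and Lemma 3 with $\mathcal A=\mathcal X$ bounds the middle sum by $(\kappa/\psi)\sum_i\epsilon_i$. In every case, (6) yields
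$$J\le nL(\mu,\lambda).\tag{21}$$
The proof of (21) uses nothing about $c(x,s)$ except that its mean is $c(x)$.

Let $P_e$ be the error probability. Fano's inequality, (21), and Lemma 1 give
$$(1-P_e)n\mathsf R-1\le I(M;Y^n|S^n)\le nL+n\mu\Delta^{(n)}+\lambda\sum_i\mathbb E\,b(X_i).$$
Dividing by $n$ and letting $n\to\infty$ proves the converse.

### 2) Achievability

We use random coding over Shannon strategies [18], in a form that Appendix D also needs.

**Lemma 4.** The function $\mathsf C$ is nondecreasing and concave. Moreover, let $U$ be finite and independent of the states, let $X_i=\phi_i(U,Z^{i-1})$ for $i\le\ell$, and let $\hat S^\ell$ be a function of $(X^\ell,Z^\ell)$. If $\mathsf D'$ and $\mathsf B'$ are the resulting per-letter distortion and cost, then
$$\mathsf C(\mathsf D',\mathsf B')\ge\mathsf R':=\tfrac1\ell I(U;Y^\ell|S^\ell).$$

*Proof:* Monotonicity is immediate. Concavity follows by concatenating two codes, since by stationarity each performs as it would alone.

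Take $n=N\ell$; fewer than $\ell$ leftover symbols do not affect the limits. Draw codewords $U^N(m)$ with i.i.d. entries. In block $k$, use strategy $U_k(m)$ and the given estimator, with the echoes of that block only.

Given the states, the blocks are independent channel uses. The information density $\imath$ between the codeword and $(Y^n,S^n)$ is therefore a sum of $N$ terms of mean $\ell\mathsf R'$. These terms are stationary and ergodic, being a fixed function of the state blocks and of independent i.i.d. variables. For $2^{n\mathsf R}$ codewords and any $\eta>0$, Shannon's threshold bound [19] limits the expected error probability to
$$\Pr[\imath\le n(\mathsf R+\eta)]+2^{-n\eta}.$$
This tends to zero if $\mathsf R+\eta<\mathsf R'$.

By stationarity, the expected distortion and cost of message $m$ are empirical averages of bounded functions of the $U_k(m)$. The code's distortion and cost thus converge in mean, over the codebook, to $\mathsf D'$ and $\mathsf B'$. The sum of the error probability and these two absolute deviations has vanishing expectation. It therefore vanishes along some sequence of deterministic codebooks. ∎

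Taking $\ell=1$, $U=X$, and the estimator (2) gives $\mathsf C\ge\mathsf C_{\inf}$. This completes the proof of Theorem 1. ∎

## Appendix C: Proofs of Corollaries 1 and 2

### 1) Corollary 1

Let $w=\min W(y,z|x,s)>0$. If $\mathcal F$ is neither empty nor all of $\mathcal Z$, then $e(x,\mathcal F,\mathcal G)\ge w$. Hence $\theta\le1/w$. Also $0\le D(W_{x,s}\|Q_s)\le\log(1/w)$, so
$$\omega(\mu,\lambda)\le\log(1/w)+\mu\max d.\tag{22}$$
It remains to find uniformly bounded multipliers.

Fix a feasible point and a maximizer $P^*$ of (4), with output laws $Q_s$. Put $G(x)=\sum_sP_S(s)D(W_{x,s}\|Q_s)$. The derivative of $\mathcal I$ at $P^*$ toward $P_X$ is $\sum_x(P_X-P^*)(x)G(x)$. Thus $P^*$ also maximizes $\mathbb E\,G(X)$ under the constraints of (4), with value $\mathsf C_{\inf}(\mathsf D,\mathsf B)$.

The dual linear program minimizes $L'+\mu\mathsf D+\lambda\mathsf B$ subject to
$$\mu,\lambda\ge0,\qquad L'+\mu c(x)+\lambda b(x)\ge G(x)\quad\text{for all }x.$$
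Its feasible set contains no line, so the optimum is attained at a vertex. Since $\mathcal I(P_X)\le\mathbb E\,G(X)$ for all $P_X$, this vertex has $L(\mu,\lambda)\le L'$. Hence $(\mu,\lambda)$ is a multiplier.

A vertex solves a nonsingular $3\times3$ linear system. Its matrix belongs to a finite list determined by $c$ and $b$, and its right side has entries in $[0,\log(1/w)]$. So $\mu$, and by (22) also $\omega$, is bounded independently of $(\mathsf D,\mathsf B)$.

Since $\kappa>0$, one sufficiently small $\delta$ ensures (8) at all feasible points. Decreasing $\delta$ ensures (E) by Lemma 1. ∎

### 2) Corollary 2

For $W_0$ and every $v$, the symbol $\hat s^*(x,z)$ uniquely minimizes $\sum_tP_T(t)W_0(z|x,v,t)d(t,\hat s)$. The same holds for all $W$ near $W_0$. Every two-sided conditional is the product of $P_T$ and a law of $V$, so Lemma 1 gives (E).

Now regard $V$ as the state and $(Y,T)$ as the output of the channel
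$$W'(y,t,z|x,v)=P_T(t)W(y,z|x,v,t),$$
and put $c'(x,v)=\sum_tP_T(t)c(x,(v,t))$. This leaves $\mathcal I$, $L$, and $\kappa$ unchanged. It also leaves $J$ unchanged, because $T^n$ is independent of $(M,V^n)$ and $T_i$ is independent of $(X_i,V_i)$. To obtain (21), it therefore suffices to verify (8) for $W'$, $c'$, and $\{V_i\}$.

Multipliers exist by the preceding proof. From
$$0\le\mathsf C_{\inf}(\mathsf D-\eta,\mathsf B)\le\mathsf C_{\inf}(\mathsf D,\mathsf B)-\mu\eta$$
we get $\mu\le\eta^{-1}\log|\mathcal X|$. By (22), $\omega$ is uniformly bounded near $W_0$.

As $W\to W_0$, the constant $\kappa$ tends to a positive limit. The constant $\theta$ of $W'$ tends to zero, since its numerators tend to zero while its denominators for nontrivial $\mathcal F$ stay bounded below. As $\chi$ is fixed and finite, (8) follows. ∎

## Appendix D: Proof of Theorem 2

It suffices to find a scheme in Lemma 4 with $\mathsf B'\le\mathsf B$ and
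$$\mathsf R'>\mathsf C_{\inf}(\mathsf D,\mathsf B)+\mu(\mathsf D'-\mathsf D).\tag{23}$$
Indeed, use it for a small fraction $\zeta$ of the time. For the rest, achieve $\mathsf C_{\inf}$ at distortion $\mathsf D-\frac\zeta{1-\zeta}(\mathsf D'-\mathsf D)$ and cost $\mathsf B$. The combined code meets both constraints. By differentiability, its rate is
$$\mathsf C_{\inf}(\mathsf D,\mathsf B)+\zeta\big[\mathsf R'-\mathsf C_{\inf}(\mathsf D,\mathsf B)-\mu(\mathsf D'-\mathsf D)\big]+o(\zeta).$$

*Case a).* Suppose that (E) fails at length $\ell$. Let $U=X^\ell$ be i.i.d. with law $P^*$, and estimate by minimizing (3). The rate is $\mathcal I(P^*)=\mathsf C_{\inf}(\mathsf D,\mathsf B)$. Every input word has positive probability, so $\mathsf D'<\sum_xP^*(x)c(x)\le\mathsf D$. Since $\mu>0$, (23) holds.

*Case b).* Let $\bar a=\mathbb E\,a(S_1)$. Take $\ell=2$, the estimator (2), and $U=(X_1,U_2)$ with $X_1\sim P^*$. If $X_1\ne x_0$, draw $U_2$ from $P^*$. If $X_1=x_0$, let $U_2$ equal a special symbol $\star$ with small probability $\eta$, and equal $x\in\mathcal X$ with probability
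$$P^*(x)-\eta\bar a\mathbf 1\{x=x_1\}-\eta(1-\bar a)\mathbf 1\{x=x_2\}.$$
If $U_2\in\mathcal X$, send $X_2=U_2$. If $U_2=\star$, send $x_1$ when $Z_1\in\mathcal F$ and $x_2$ otherwise. Then
$$\Pr[X_2=x|S^2]=P^*(x)+\eta P^*(x_0)\big(a(S_1)-\bar a\big)\big(\mathbf 1\{x=x_1\}-\mathbf 1\{x=x_2\}\big).$$
Thus $X_2\sim P^*$ and $\mathsf B'\le\mathsf B$. Complementary slackness gives $\lambda\mathsf B'=\lambda\mathsf B$.

We evaluate the three terms of (12). By (6), the first is
$$2L+\eta P^*(x_0)\operatorname{Cov}\big(a(S_1),\Gamma(S_2)\big).$$

The second receives a contribution only at time 2 and only when $U_2=\star$, an event of probability $\eta P^*(x_0)$. On this event, predict $\hat X_2=x_1$ if $(Y_1,S_1)\in\mathcal G$, and $\hat X_2=x_2$ otherwise. The prediction is wrong with probability $e$. The conditional mutual information is thus at most $H_{\rm b}(e)$ by Fano's inequality. It is also at most $\mathbb E\,D(W_{X_2,S_2}\|W_{\hat X_2,S_2})\le\Lambda e$, by using $W_{\hat X_2,S_2}$ as a reference output law.

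For the third term, $P_{Y^2|S^2}$ is affine in $\eta$ and equals $Q_{S_1}\times Q_{S_2}$ at $\eta=0$. It vanishes wherever this product does, because only letters of $\mathcal X^*$ are sent. The chi-squared bound on relative entropy gives $\Omega=O(\eta^2)$.

Since $J=2(\mathsf R'-\mu\mathsf D'-\lambda\mathsf B)$, inequality (10) gives $\mathsf R'>L+\mu\mathsf D'+\lambda\mathsf B$ for small $\eta>0$. This is (23). ∎

## Appendix E: Proofs of Corollary 3 and Remark 2

*iii) implies i).* For small $\delta$, Condition (E) holds by Lemma 1, so it suffices to prove (21). By assumption, there is $\xi>0$ such that $\bar g(x)\le L-\xi\mathbf 1\{x\notin\mathcal X^*\}$.

Suppose first that $\theta(x)$ is finite on $\mathcal X^*$. Apply Lemma 3 with $\mathcal A=\mathcal X^*$ in (20). We obtain (21) as soon as $\omega\chi\theta_{\mathcal X^*}\le\kappa$ and $\omega\chi\le\xi$.

Suppose instead that $g(x,\cdot)$ is the same for all $x\in\mathcal X^*$. In (20), take $g_0$ to be this function minus $L$. Then $f(x,\cdot)=0$ on $\mathcal X^*$. As $X_i$ and $S_i$ are independent given $S^{i-1}$,
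$$\mathbb Ef(X_i,S_i)\le\beta_1\max_x\operatorname{osc}f(x,\cdot)\ \Pr[X_i\notin\mathcal X^*].$$
Since $\beta_1\le\chi$, inequality (21) again holds for small $\delta$.

*i) implies ii).* This is immediate.

*ii) implies iii).* Let $a$ and $\Gamma$ be as in Theorem 2b), and suppose that neither is constant. By (6), $\Gamma$ has mean zero. For $0<\rho\le1/2$, define
$$P(s'|s)=P_S(s')\Big(1+\rho\,\frac{a(s)-\bar a}{\operatorname{osc}a}\cdot\frac{\Gamma(s')}{\operatorname{osc}\Gamma}\Big).\tag{24}$$
This is a positive transition matrix with stationary law $P_S$. By (7), $\chi\le48\rho$. Its two-sided conditionals involve at most two neighbors, so $\gamma\to0$ as $\rho\to0$.

Any function of the state has variance at least $p_{\min}/2$ times its squared oscillation. Therefore
$$\operatorname{Cov}\big(a(S_1),\Gamma(S_2)\big)=\rho\,\frac{\operatorname{Var}a\ \operatorname{Var}\Gamma}{\operatorname{osc}a\ \operatorname{osc}\Gamma}\ge\frac{\rho\,p_{\min}^2}4\operatorname{osc}a\ \operatorname{osc}\Gamma.\tag{25}$$

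If iii) fails, we can choose $x_0\in\mathcal X^*$ and $\mathcal F,\mathcal G$ with $a$ nonconstant and $e=0$. We can also choose $x_1,x_2\in\mathcal X^*$ with $\Gamma\not\equiv0$, and then $\Gamma$ is nonconstant. By (25) and Theorem 2b), equality (9) fails for the chain (24) at every $\rho\in(0,1/2]$. Hence ii) fails.

*Remark 2.* Choose $x_0,\mathcal F,\mathcal G$ attaining $\theta$, so that $e=\operatorname{osc}a/\theta$. Fix any $x_2$. Taking $g_0=g(x_2,\cdot)$ in the definition of $\omega$ shows that some $x_1$ has $\operatorname{osc}\Gamma\ge\omega$. If $\omega\theta\rho>4\Lambda/p_{\min}^2$, the right side of (25) exceeds $\Lambda e$, and Theorem 2b) applies to the chain (24). ∎
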